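# A Converse to the Flat Bound on Prediction Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-flat bound of Finocchiaro, Frongillo and Waggoner is a general lower bound on the prediction dimension of consistent convex surrogates, but it comes with no matching construction. We ask what this bound measures. Let a convex surrogate carry a regularizer, possibly nonconvex, that does not depend on the label, and require every critical point of the expected loss to link to a correct prediction. We prove that the flat bound remains valid for these surrogates and becomes tight to within one dimension. On a finite label set, a task with flat bound $f\ge2$ needs $f$ dimensions and can be solved in $f+1$. This holds at every sufficiently small error tolerance, for discrete and continuous targets alike, and with no tolerance for almost every discrete loss. The same construction determines, to within one, the dimension of smooth surrogates whose critical points of a given even order all link correctly.

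## 1 Introduction

A surrogate loss replaces a prediction task by an optimization problem over $\mathbb R^d$. The prediction dimension $d$ is the number of outputs a model must learn, so one would like it to be small. For convex surrogates, Finocchiaro, Frongillo and Waggoner (2021), henceforth FFW, give a general obstruction. Every label distribution must lie in a *$d$-flat*, a set cut out by $d$ expectation constraints, on which a single prediction is correct. Their bound covers target losses and target statistics, with discrete or continuous predictions. They call these cases the four quadrants.

A flat is a certificate that a prediction is correct. A surrogate must do more, since one loss has to lead every distribution to a certificate of its own. It is therefore unclear whether the flat bound is the true prediction dimension of any natural class of surrogates. We show that, up to one dimension, it is.

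**Regularized surrogates.** Consider losses $L(u,y)+\Phi(u)$, where $L$ is convex in $u$ and $\Phi$ does not depend on the label. For example, $\Phi$ might confine predictions to a sphere or pull them toward a finite codebook. Proximal methods find critical points of such objectives (Attouch et al., 2013), so we ask that every critical point link to a correct prediction. When $\Phi=0$, this is indirect elicitation by a convex loss, the condition studied by FFW.

**Literature on prediction dimension.** For discrete losses, Ramaswamy and Agarwal (2016) give a lower bound through feasible subspaces and an upper bound through the affine dimension of the loss. These agree up to a constant factor for some losses, such as $F_1$ (Zhang, 2026), but not in general. FFW strengthen the lower bound, building also on Agarwal and Agarwal (2015), and give an example where it rises from one to two. Nueve et al. (2024) reduce dimension by restricting the distributions.

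Flats are closely related to identification functions (Frongillo and Kash, 2021). Jia (2026) shows that the $k$th central moment, identified together with the mean by two equations, needs $k$ dimensions for exact elicitation through identifiable properties. Thus certificates need not assemble into a loss. We know of no earlier general converse to the flat bound.

Our construction uses two existing ideas. The potential argument in Lemma 6 is the one behind approachability (Blackwell, 1956) and multicalibration (Hébert-Johnson et al., 2018). Encoding a discrete search as the valleys of a continuous function is familiar from hardness results for local optimization (Hubáček and Yogev, 2017; Fearnley et al., 2021). Here the valleys must work for all label distributions at once.

**Contributions.** We extend the flat bound to regularized surrogates (Lemma 3) and prove the converse (Theorem 4), which applies in all four quadrants (Corollary 8). For almost every discrete loss the converse is exact (Theorem 9). Two examples show that the convex consistency dimension can be far above the flat bound, and the feasible subspace bound far below it. Finally, we treat smooth surrogates and higher-order critical points (Theorem 12).

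| Surrogates | Points that must link correctly | Least dimension |
|---|---|---|
| Convex (FFW) | minimizers | at least $f$ |
| Convex plus regularizer | critical points | $f$ or $f+1$ |
| Smooth | critical points of even order $k$ | $m-1$, $m$ or $m+1$ |

*Table 1: Bounds for a target with open level sets and flat bound $f\ge 2$. Here $m$ is the least positive integer with $\binom{m+k-1}{k}>f$.*

## 2 Setting

The label set $\mathcal Y$ is finite, of size $n$. We write $\Delta$ for the distributions on $\mathcal Y$ and $\Delta_S$ for those supported in $S\subseteq\mathcal Y$. For a function $L(u,y)$, let $L_p(u)=\mathbb E_pL(u,Y)$. The *regret* of $u$ is $L_p(u)-\inf L_p$. Norms are Euclidean, smooth means $C^\infty$, and derivatives are taken in $u$.

### 2.1 Properties and flats

A *property* $\gamma:\Delta\rightrightarrows\mathcal R$ assigns to each distribution a nonempty set of correct reports. Its *level sets* are $\gamma_r=\{p:r\in\gamma(p)\}$. We identify a target loss $\ell$ with the property $p\mapsto\arg\min_r\ell_p(r)$, and call $\ell$ *discrete* if $\mathcal R$ is finite.

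A property is *open* if its level sets are relatively open in $\Delta$. The main examples come from a continuous error measure $\mu(r,p)\ge0$, such as target regret, by setting
$$\gamma^\varepsilon(p)=\{r:\mu(r,p)<\varepsilon\}.$$

A surrogate and link $\psi:\mathbb R^d\to\mathcal R$ are *consistent* if, for every distribution of features and labels, vanishing excess surrogate risk forces vanishing expected target error. For a target loss, this error is the regret. For an open property, we use the indicator that the linked report is incorrect. As in FFW, $\mathrm{cons}_{\rm cvx}(\gamma)$ is the least dimension of a consistent convex surrogate whose expected loss always attains its minimum.

**Definition 1 (Flat bound).** The number $\mathrm{flat}(\gamma)$ is the least $f$ such that, for every $p\in\Delta$ with support $S$, there are $r\in\mathcal R$ and $V:S\to\mathbb R^f$ with
$$p\in\{q\in\Delta_S:\mathbb E_qV=0\}\subseteq\gamma_r. \tag{1}$$

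FFW restrict to the support in the same way when they derive the feasible subspace bound, which is therefore at most $\mathrm{flat}(\gamma)$. Using flats in all of $\Delta$ changes the number by at most one, since one can append the indicator of $\mathcal Y\setminus S$ to $V$.

### 2.2 Regularizers and critical points

Let $\Phi:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous. A vector $g$ is a *regular subgradient* at $u$ if $\Phi(u)<\infty$ and
$$\Phi(v)\ge\Phi(u)+\langle g,v-u\rangle-o(|v-u|).$$
The *limiting subdifferential* $\partial\Phi(u)$ consists of the limits of regular subgradients at points $u_t\to u$ with $\Phi(u_t)\to\Phi(u)$. For convex functions it is the usual subdifferential.

**Definition 2 (Regularized elicitation complexity).** A *regularized surrogate* is a pair $(L,\Phi)$, with $\Phi$ as above, such that $L:\mathbb R^d\times\mathcal Y\to\mathbb R$ is convex in $u$ and every $L_p+\Phi$ attains its minimum. A point $u$ is *critical for $p$* if
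$$0\in\partial L_p(u)+\partial\Phi(u).$$
The number $\mathrm{elic}_{\rm reg}(\gamma)$ is the least $d$ for which some regularized surrogate and link satisfy $\psi(u)\in\gamma(p)$ whenever $u$ is critical for $p$.

We use two standard facts. First, every local minimizer of $L_p+\Phi$ is critical. This is Fermat's rule together with the sum rule for a locally Lipschitz summand (Rockafellar and Wets, 1998, 10.1 and 10.10).

Second, suppose $\Phi$ is the minimum of finitely many smooth functions $\varphi$, and call $\varphi$ *active* at $u$ if $\varphi(u)=\Phi(u)$. Then
$$\partial\Phi(u)\subseteq\{\nabla\varphi(u):\varphi\text{ is active at }u\}. \tag{2}$$
Indeed, a regular subgradient equals the gradient of every active function, and (2) follows by taking limits.

## 3 Criticality implies flats

The argument of FFW holds the expected subgradient of the loss fixed while the distribution varies. A label-independent term does not interfere with it.

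**Lemma 3.** Every property satisfies $\mathrm{elic}_{\rm reg}(\gamma)\ge\mathrm{flat}(\gamma)$.

*Proof.* Fix $p$ and a minimizer $u$ of $L_p+\Phi$. Since $u$ is critical, there are $g_y\in\partial L(u,y)$ whose mean $g=\sum_yp_yg_y$ satisfies $-g\in\partial\Phi(u)$. Put $V(y)=g_y-g$, so that $\mathbb E_pV=0$. If $\mathbb E_qV=0$, then $g\in\partial L_q(u)$. Hence $u$ is critical for $q$, and $q\in\gamma_{\psi(u)}$. ∎

## 4 Prediction dimension of regularized surrogates

We now state the converse.

**Theorem 4.** Every open property satisfies
$$\mathrm{flat}(\gamma)\le\mathrm{elic}_{\rm reg}(\gamma)\le\max\{\mathrm{flat}(\gamma)+1,\,3\}.$$
The upper bound is attained by a consistent surrogate in which $L$ is smooth and strongly convex, $\Phi$ is finite and concave, and $L+\Phi$ is coercive.

The proof turns each flat into a loss on a unit ball, which has a stationary point only for distributions near that flat. For other distributions, descent leads out of the ball. We arrange that it then enters another ball with a better guess of the distribution.

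Throughout, $e$ denotes the last coordinate vector of $\mathbb R^d$. It serves as the entrance to each ball.

**Definition 5 (Exit, test).** Let $T:\mathbb R^d\times\mathcal Y\to\mathbb R$ be smooth. A unit vector $\theta$ is an *exit* of $T$ if $\langle\nabla T(\theta,y),\theta\rangle\le0$ for some $y$. We call $T$ a *test for $p$* if $T(e,\cdot)=0$ and $T_p(\theta)>0$ at every exit $\theta$.

The first step offsets finitely many tests so that every exit lies above some entrance, simultaneously for all labels.

**Lemma 6.** Suppose a test on $\mathbb R^d$ is given for every $p\in\Delta$. Then there are $\eta>0$ and a finite nonempty family
$$F_j(u,y)=\lambda_j(y)+\eta T_j(u,y),$$
with each $T_j$ among the given tests, such that every exit $\theta$ of every $F_j$ satisfies
$$F_{j'}(e,y)<F_j(\theta,y)\quad\text{for some }j'\text{ and all }y. \tag{3}$$

*Proof.* Exit sets are compact, so a test for $p$ is also a test for all nearby distributions. By compactness of $\Delta$, there are finitely many tests and a $\beta>0$ such that, for each $q$, one of them satisfies $T_q(\theta)\ge\beta$ at all its exits. Let $C>0$ bound $\sum_yT(\theta,y)^2$ over these tests and all unit $\theta$. Set $\eta=2\beta/C$.

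Let $\lambda(q,y)=|q-\mathbf 1_y|^2$ be the Brier loss, where $\mathbf 1_y$ is the point mass at $y$. Fix $q$, its test $T$, and an exit $\theta$. Put $a=T(\theta,\cdot)$, and let $q'$ be the Euclidean projection of $q-\eta a/2$ onto $\Delta$. For every $y$,
$$
\begin{aligned}
\lambda(q',y)&\le|q-\eta a/2-\mathbf 1_y|^2\\
&=\lambda(q,y)+\eta a_y-\eta\langle a,q\rangle+\eta^2|a|^2/4\\
&\le\lambda(q,y)+\eta T(\theta,y)-\eta\beta/2.
\end{aligned}
$$
Choose a finite net $\{q_j\}\subseteq\Delta$ so fine that every $q'\in\Delta$ has some $j'$ with $\lambda(q_{j'},y)<\lambda(q',y)+\eta\beta/2$ for all $y$. Take $\lambda_j=\lambda(q_j,\cdot)$, and let $T_j$ be the test selected for $q_j$. The exits of $F_j$ are those of $T_j$, and $F_{j'}(e,\cdot)=\lambda_{j'}$. This proves (3). ∎

The second step connects exits to entrances without creating critical points along the way. It is proved in Appendix A.

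**Lemma 7 (Gluing).** Let $d\ge3$, and let finitely many smooth functions $F_j$ satisfy (3). Then there exist:

- closed unit balls $B_j$, with centers $u_j$ at mutual distance at least $10$;
- a smooth compactly supported $\Lambda:\mathbb R^d\times\mathcal Y\to\mathbb R$, with $\Lambda(u,y)=F_j(u-u_j,y)$ on $B_j$;
- finitely many smooth functions $\varphi:\mathbb R^d\to\mathbb R$, called *branches*, including for each $j$ a branch $\varphi_j$ that vanishes on $B_j$.

Calling a branch active where it is smallest, these have the following properties.

1. If $\varphi$ is active at $u$ and $\nabla(\Lambda_p+\varphi)(u)=0$ for some $p\in\Delta$, then $\varphi=\varphi_j$ and $u\in\operatorname{int}B_j$ for some $j$.
2. The only branch active at $u_j$ is $\varphi_j$.
3. Outside a compact set, each branch has the form $M|u-c|^2+a$ with $M>0$.

*Proof of Theorem 4.* The lower bound is Lemma 3. Let $d=\max\{\mathrm{flat}(\gamma)+1,3\}$.

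Given $p$, take $S,r,V$ as in (1). Pad $V$ with zeros to $d-1$ coordinates, extend it arbitrarily to $\mathcal Y$, and put
$$A(y)=\bigl(V(y),\,\mathbf 1\{y\notin S\}\bigr)\in\mathbb R^d.$$
The distributions with $\mathbb E_qA=0$ form the flat in (1). Since $\Delta\setminus\gamma_r$ is compact, there is $\delta>0$ such that
$$|\mathbb E_qA|\le3\delta\implies q\in\gamma_r. \tag{4}$$
Define
$$T(u,y)=\langle A(y)+\delta u,\;u-e\rangle. \tag{5}$$
Then $T(e,\cdot)=0$ and $\nabla T(u,y)=A(y)+\delta(2u-e)$. The vector $e$ is not an exit, since $\langle\nabla T(e,y),e\rangle\ge\delta$. Every other unit vector has $T_p(\theta)=\delta(1-\langle\theta,e\rangle)>0$. Thus $T$ is a test for $p$.

Apply Lemmas 6 and 7, and write $A_j,\delta_j,r_j$ for the data of $T_j$. Set
$$L(u,y)=\Lambda(u,y)+M_0|u|^2,\qquad\Phi(u)=\min_\varphi\varphi(u)-M_0|u|^2.$$
The Hessians of $\Lambda$ and of all branches are bounded. For large $M_0$, therefore, $L$ is strongly convex and $\Phi$ is concave. Their sum is coercive. Let $\psi(u)=r_j$, where $u_j$ is the center nearest to $u$, with ties broken by index.

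Suppose $u$ is critical for $q$. By (2) and Lemma 7, it lies in some $\operatorname{int}B_j$ and satisfies $\nabla\Lambda_q(u)=0$. That is,
$$\mathbb E_qA_j=\delta_j\bigl(e-2(u-u_j)\bigr). \tag{6}$$
The right side has norm at most $3\delta_j$, so (4) gives $\psi(u)=r_j\in\gamma(q)$.

For consistency, suppose that points $u_t$ have regret tending to zero under distributions $p_t$, while $\psi(u_t)\notin\gamma(p_t)$. By coercivity, a subsequence of $(u_t,p_t)$ converges to a pair $(u,p)$ with $u$ optimal for $p$. Then $u\in B_j$ and $p\in\gamma_{r_j}$ for some $j$. Along this subsequence we eventually have $\psi(u_t)=r_j$ and, by openness, $p_t\in\gamma_{r_j}$. This is a contradiction.

Hence every incorrectly linked point has regret at least some fixed $\rho>0$. By Markov's inequality, the probability of an incorrect report is at most the excess surrogate risk divided by $\rho$. ∎

These surrogates can be optimized by a sequence of convex problems. The concave–convex procedure (Yuille and Rangarajan, 2003) picks $g_t\in\partial\Phi(u_t)$ and lets $u_{t+1}$ minimize $L_p(u)+\langle g_t,u\rangle$. Each step lowers $L_p+\Phi$ by at least a constant times $|u_{t+1}-u_t|^2$. The iterates are therefore bounded, and all their cluster points are critical. From any initialization, the linked report is correct after finitely many steps and stays correct.

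To apply Theorem 4 to targets with closed level sets, we show that a small tolerance does not change the flat bound.

**Corollary 8.** Let $\mathcal R$ be a compact metric space and $\mu:\mathcal R\times\Delta\to[0,\infty)$ continuous. Suppose $\gamma(p)=\{r:\mu(r,p)=0\}$ is always nonempty. For all sufficiently small $\varepsilon>0$ we have $\mathrm{flat}(\gamma^\varepsilon)=\mathrm{flat}(\gamma)$, and hence
$$\mathrm{flat}(\gamma)\le\mathrm{elic}_{\rm reg}(\gamma^\varepsilon)\le\max\{\mathrm{flat}(\gamma)+1,3\}.$$

*Proof.* The integer $\mathrm{flat}(\gamma^\varepsilon)$ is at most $\mathrm{flat}(\gamma)$ and can only increase as $\varepsilon$ decreases. Let $f$ be its eventual value, and fix $p$ with support $S$. For each integer $t\ge1$ there are a report $r_t$ and a subspace $N_t\subseteq\mathbb R^S$, of codimension at most $f$, such that
$$p\in N_t\cap\Delta_S\subseteq\gamma^{1/t}_{r_t}.$$
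Pass to a subsequence along which $r_t\to r$ and $N_t\to N$ in a Grassmannian.

Let $q\in N\cap\Delta_S$ be positive on $S$. Its projections onto $N_t$, normalized to have sum one, eventually lie in $\Delta_S$ and converge to $q$. Thus $\mu(r,q)=0$. Mixing with $p$ shows that such $q$ are dense in $N\cap\Delta_S$. Hence $p\in N\cap\Delta_S\subseteq\gamma_r$, and $\mathrm{flat}(\gamma)\le f$. ∎

The corollary covers all four quadrants. For a discrete loss, or a continuous loss on a compact report set, take $\mu$ to be regret. For a discrete statistic with closed nonempty level sets, take $\mu(r,p)=\operatorname{dist}(p,\gamma_r)$. For a continuous statistic, take $\mu(r,p)=|r-\gamma(p)|$.

**Example: Moments and entropy.** If $p$ has mean $a$ and $k$th central moment $c$, then $V(y)=(y-a,(y-a)^k-c)$ gives a flat on which that moment is constant. Three outputs therefore suffice at every order and every tolerance. Shannon entropy is strictly concave, so it is constant on no segment, and its flat bound is $n-1$. At small tolerance, no regularizer improves on estimating the whole distribution.

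## 5 Discrete-valued predictions

Equation (6) says more than we have used, since a critical point reveals $\mathbb E_qA_j$ exactly. This lets the link resolve near-ties between reports.

**Theorem 9.** Fix finite sets $\mathcal R$ and $\mathcal Y$. For $\ell\in\mathbb R^{\mathcal R\times\mathcal Y}$, let $d=\max\{\mathrm{flat}(\ell)+1,3\}$.

(a) For all $\ell$ outside a closed set of Lebesgue measure zero,
$$\mathrm{flat}(\ell)\le\mathrm{elic}_{\rm reg}(\ell)\le d,$$
and the upper bound is attained by a surrogate consistent with respect to $\ell$.

(b) For every $\ell$ and $\kappa>0$, some regularized surrogate on $\mathbb R^d$ links every critical point for every $q$ to a report of regret less than $\kappa$. This report is exactly optimal whenever $\min_yq_y\ge\kappa$.

*Proof.* Let $\gamma$ be the property of $\ell$. Fix $p$ with support $S$, and put $R_0=\gamma(p)$. Let $P=\{q\in\Delta_S:\mathbb E_qV=0\}$ be any flat with $p\in P\subseteq\gamma_{r_0}$, where $V$ has $d-1$ coordinates.

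For $r\in R_0$, the linear functional $q\mapsto\ell_q(r)-\ell_q(r_0)$ is nonnegative on $P$ and zero at $p$. The cone over $P$ is a neighborhood of $p$ in $\{v\in\mathbb R^S:\sum_yv_yV(y)=0\}$, so the functional vanishes on that subspace. Hence there are $b_r\in\mathbb R^{d-1}$, with $b_{r_0}=0$, such that
$$\ell(r,y)-\ell(r_0,y)=\langle b_r,V(y)\rangle\qquad(r\in R_0,\ y\in S). \tag{7}$$
In particular, all reports in $R_0$ are optimal throughout $P$.

We use the construction of Theorem 4 with a new link. Let $u_j$ be the center nearest to $u$, and let $z$ be the first $d-1$ coordinates of $u-u_j$. Using the data of $T_j$, let $\psi(u)$ minimize $\langle b_r,-z\rangle$ over $r\in R_0$, with ties broken in a fixed order. At a critical point for $q$, equation (6) gives $\mathbb E_qV=-2\delta z$ and $|\mathbb E_qA|\le3\delta$. The link is therefore exactly correct provided that
$$\text{(7) holds for all }y\in\mathcal Y,\qquad\text{and}\qquad\gamma(q)\subseteq R_0. \tag{8}$$
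It remains to choose $V$ and $\delta$ for each $p$.

(a) By the Tarski–Seidenberg theorem, each set $\{\ell:\mathrm{flat}(\ell)\le f\}$ is semialgebraic, so its boundary is closed and null. Exclude these finitely many boundaries, making $\mathrm{flat}$ locally constant at $\ell$. Also exclude the proper algebraic sets on which some matrix
$$\bigl(\ell(r,y)-\ell(r_0,y)\bigr)_{r\in R_0\setminus\{r_0\},\ y\in S}$$
fails to have full rank, where $S$, $R_0$ and $r_0\in R_0$ range over all choices.

Given $p$, form $\ell'$ by subtracting a small $\xi>0$ from the loss of each report outside $R_0=\gamma(p)$. For small $\xi$, the flat bound and the optimal reports at $p$ are unchanged. Choose $P$ and $r_0$ by applying Definition 1 to $\ell'$. Then $P\subseteq\gamma_{r_0}$, and every report outside $R_0$ has $\ell$-regret at least $\xi$ on $P$. For small $\delta$, it follows that $|\mathbb E_qA|\le3\delta$ implies $\gamma(q)\subseteq R_0$, whichever extension of $V$ has been fixed.

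The displayed matrix annihilates $p$, so full rank means that its rows are independent. By (7), the vectors $b_r$ for $r\ne r_0$ are independent. We can therefore extend $V$ to each $y\notin S$ so that (7) holds there too. This gives (8).

For consistency, let $u_t$ have surrogate regret tending to zero under $p_t$, and pass to a limit $(u,p)$ as in Theorem 4. For large $t$, the report $\psi(u_t)$ minimizes $\langle b_r,-z\rangle$ at the limit point as well, so it lies in $\gamma(p)$. Its target regret under $p_t$ thus tends to zero. Small surrogate regret therefore forces small target regret, uniformly in $p$. Since $\ell$ is bounded, Markov's inequality gives consistency.

(b) Choose any flat $P$ from Definition 1. Take $\delta<\kappa/3$ so small that every $r\in R_0$ has regret less than $\kappa$ whenever $|\mathbb E_qA|\le3\delta$. If $S\ne\mathcal Y$, the last coordinate of $A$ shows that all such $q$ have $\min_yq_y<\kappa$, and nothing more is needed.

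Suppose $S=\mathcal Y$. The regret of a report outside $R_0$ is affine and nonnegative on $P$, and positive at $p$. It is therefore positive at every point of $P$ with full support. By compactness, after shrinking $\delta$, condition (8) holds whenever $|\mathbb E_qA|\le3\delta$ and $\min_yq_y\ge\kappa$. ∎

**Example: Standard classification losses.** The 0-1 loss has flat bound $n-1$. For the $F_1$ loss with $s$ tags, Zhang (2026) proves a feasible subspace bound of $\Omega(s^2)$. By Corollary 8, both bounds survive arbitrary regularization and a small tolerance.

For the abstain loss with cost $1/2$, the flat bound is at most two. If some $p_y\ge1/2$, fix that coordinate. Otherwise, order the labels and fix the masses below, at, and above a median, each of which is at most $1/2$. Theorem 9(b) then uses three outputs for every $n$.

**Example: Naming a plausible label.** A regularizer can reduce the dimension from linear to constant.

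**Proposition 10.** The open property $\gamma(p)=\{y:p_y>1/(2n)\}$ has $\mathrm{elic}_{\rm reg}(\gamma)\le3$ and $\mathrm{cons}_{\rm cvx}(\gamma)\ge n-1$.

*Proof.* Fixing a largest coordinate of $p$ gives $\mathrm{flat}(\gamma)\le1$, so Theorem 4 gives the first bound.

Suppose a convex surrogate $L$ is consistent in dimension $d\le n-2$. Each $L(\cdot,y)$ attains its minimum, so we may assume $L\ge0$. For each integer $t\ge1$, the map
$$p\mapsto\arg\min_u\bigl(L_p(u)+|u|^2/t\bigr)$$
is single-valued and continuous. The topological Radon theorem (Bajmóczy and Bárány, 1979) states that a continuous map from a simplex of dimension greater than $d$ into $\mathbb R^d$ identifies points of two disjoint faces. Hence there are $p_t,p'_t$ with disjoint supports and a common image $u_t$.

Along a subsequence the supports are fixed, $p_t\to p$ and $p'_t\to p'$. Since $p\le(1+o(1))p_t$ coordinatewise, every $v$ satisfies
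$$\limsup L_p(u_t)\le\limsup L_{p_t}(u_t)\le L_p(v).$$
Thus $u_t$ has vanishing regret for $p$, and likewise for $p'$. Consistency forces $\psi(u_t)\in\gamma(p)\cap\gamma(p')$ for large $t$, but this intersection is empty. ∎

**Example: Asymmetric abstention.** The feasible subspace bound cannot replace the flat bound in our results, even approximately. The following is proved in Appendix B.

**Proposition 11.** There are discrete losses with $n$ labels and $n+1$ reports whose feasible subspace bound is at most $1$ and whose flat bound is $\Omega\bigl((n/\log n)^{1/3}\bigr)$.

## 6 Smooth surrogates

The regularizer in Theorem 4 has concave creases. Smoothing them can create saddle points, so for smooth surrogates we consider stronger notions of criticality.

Following Anandkumar and Ge (2016), call $u$ *$k$-critical* for a function $g$ if $g(v)\ge g(u)-o(|v-u|^k)$. For $g\in C^k$, this depends only on the derivatives of orders $1,\dots,k$ at $u$. For $k=2$, it means zero gradient and positive semidefinite Hessian.

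Let $\mathrm{elic}_k(\gamma)$ be the least dimension of a $C^k$ loss $L$, not necessarily convex, such that every $L_p$ attains its minimum and all its $k$-critical points link to $\gamma(p)$.

**Theorem 12.** Let $\gamma$ be open with $f=\mathrm{flat}(\gamma)\ge1$. Let $k\ge2$ be even, and let $m$ be the least positive integer with $\binom{m+k-1}{k}>f$. Then
$$m-1\le\mathrm{elic}_k(\gamma)\le m+1.$$
The upper bound is attained by a smooth, coercive and consistent surrogate. In particular, $\mathrm{elic}_2(\gamma)=\sqrt{2f}+O(1)$.

*Proof.* For the lower bound, let $u\in\mathbb R^d$ minimize $L_p$. Fixing the expectations of all partial derivatives of orders $1,\dots,k$ at $u$ gives a flat through $p$ on which $u$ remains $k$-critical. Thus $f\le\binom{d+k}{k}-1$, which gives $d+1\ge m$.

For the upper bound, let $d=m+1\ge3$ and write $u=(z,x)\in\mathbb R^m\times\mathbb R$. The forms of degree $k$ on $\mathbb R^m$ with mean zero on the unit sphere make up a space of dimension $\binom{m+k-1}{k}-1\ge f$. Fix a linear injection $v\mapsto X_v$ from $\mathbb R^f$ into this space. Every nonzero such form takes a negative value, so for some $c>0$,
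$$\min_{|z|=1}X_v(z)\le-c|v|\qquad\text{for all }v.$$

Given $p$, take $S,r,V$ as in (1) and extend $V$ to $\mathcal Y$. Choose $\delta>0$ so that
$$q(\mathcal Y\setminus S)+c|\mathbb E_qV|\le2\delta\implies q\in\gamma_r. \tag{9}$$
Define
$$T(u,y)=X_{V(y)}(z)+\bigl(\delta-\mathbf 1\{y\notin S\}\bigr)|z|^k+\delta\bigl(|u|^k-\tfrac14|u|^{2k}-\tfrac34\bigr).$$
This is a polynomial with $T(e,\cdot)=0$. Its outward derivative at $\pm e$ is $k\delta/2$, so these are not exits. At every other unit vector, $T_p=\delta|z|^k>0$. Thus $T$ is a test for $p$.

Along each ray from the origin, $T_q$ is a strictly concave quadratic in $|u|^k$. At a 2-critical point, the second derivative along every smooth curve is nonnegative. Hence $T_q$ has no 2-critical point except possibly $0$. If $0$ is $k$-critical, the degree-$k$ part of $T_q$ is nonnegative. Setting $x=0$ and using (9) then gives $q\in\gamma_r$.

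Apply Lemmas 6 and 7, and smooth the minimum of the branches by
$$\Phi_\tau=-\frac1\tau\log\sum_\varphi\exp(-\tau\varphi).$$
Choose $0<\rho<1/2$ so that $\varphi_j$ is the only active branch at distance at most $2\rho$ from $u_j$, for every $j$. Let $\chi$ be smooth, zero within distance $\rho$ of the centers, and one beyond distance $2\rho$. Put $L^\tau=\Lambda+\chi\Phi_\tau$. We claim that for large $\tau$, only centers can be 2-critical for any $L^\tau_p$.

At distance less than $\rho$ from a center, this holds because $L^\tau=\Lambda$. On the closed shells $\rho\le|u-u_j|\le2\rho$, we have $\Phi_\tau\to0$ in $C^2$. No $\Lambda_p$ has a 2-critical point there, so by compactness the same is true of $L^\tau_p$ for large $\tau$.

Suppose that points outside these regions are 2-critical for some distributions along a sequence $\tau\to\infty$. They stay bounded, since outside a fixed ball $\Lambda$ vanishes and every branch increases radially. With probability weights $w_\varphi\propto\exp(-\tau\varphi)$, criticality at these points reads
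$$\sum_\varphi w_\varphi g_\varphi=0,\qquad
\tau\sum_\varphi w_\varphi g_\varphi g_\varphi^\top\preceq\nabla^2\Lambda_p+\sum_\varphi w_\varphi\nabla^2\varphi, \tag{10}$$
where $g_\varphi=\nabla(\Lambda_p+\varphi)$.

Pass to limits $u,p,w$ of the points, distributions and weights. Every branch of positive limiting weight is active at $u$. It also has $g_\varphi(u)=0$, because the right side of the matrix inequality is bounded. By Lemma 7, all the weight is on one $\varphi_j$, and $u\in\operatorname{int}B_j$. Now (10) makes $u$ a 2-critical point of $\Lambda_p$ other than $u_j$, a contradiction.

This proves the claim. Every $k$-critical point is 2-critical, so it is a center $u_j$, and then $p\in\gamma_{r_j}$. The nearest-center link and the proof of consistency are as in Theorem 4. ∎

## 7 Conclusions and future work

The flat bound measures, to within one dimension when it is at least two, how many outputs a regularized convex surrogate needs for criticality to guarantee a correct prediction. For open targets and almost all discrete losses, any substantially stronger lower bound for convex surrogates must therefore use structure that a label-independent term can destroy.

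Several questions remain. We do not know whether Theorem 9(a) holds for every discrete loss, or whether the extra dimension can be removed. Our guarantees concern the conditional expected loss, and do not address the landscape over the parameters of a restricted model. Finally, the construction uses a net of the simplex, so its description can be at least exponential in $n$. It would be useful to know which tasks admit regularizers of optimal dimension that can be evaluated efficiently.

## Appendix A Proof of Lemma 7

Call $u$ *stationary* for a branch $\varphi$ if $\nabla(\Lambda_p+\varphi)(u)=0$ for some $p$. We use three kinds of branches: one for each ball, cones that cover the exits, and chains of paraboloids leading from the cone tips to the entrances. At each unwanted stationary point of a branch, another branch will be strictly smaller.

**Step 1: Exits and their destinations.** Place the centers at mutual distance at least $10$. Within distance $2$ of $u_j$, write $F(u,y)=F_j(u-u_j,y)$. Let $E\subseteq\bigcup_j\partial B_j$ be the compact set of translated exits. By (3) and compactness, there is $\epsilon>0$ such that every $c\in E$ has a point $b(c)\in\bigcup_j\partial B_j$ with
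$$F(b(c),y)+6\epsilon<F(c,y)\qquad\text{for all }y. \tag{11}$$

Choose $K\ge2\epsilon$ strictly larger than $|\nabla F|$ on the closed balls of radius $2$, and put $h=\epsilon/K\le1/2$. Let $B_j^+$ be the closed ball of radius $1+h$ about $u_j$.

Choose a finite set $C\subseteq E$ such that the union $O$ of the open balls of radius $h/2$ about its points contains $E$. Since (11) is strict, we may move the points $b(c)$, for $c\in C$, slightly along their spheres so that they are distinct and outside $C$.

**Step 2: The function $\Lambda$.** For each $c\in C$, choose a smooth embedded unit-speed arc $\sigma_c:[0,t_c]\to\mathbb R^d$ from $c$ to $b(c)$. Its first segment, of length $h$, runs radially outward. Its last segment, also of length $h$, runs radially inward. The rest avoids every $B_j^+$. Since $d\ge3$, general position makes the arcs pairwise disjoint.

On the two end segments, define
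$$
a_c(t)=\begin{cases}-\epsilon-Kt,&0\le t\le h,\\ \epsilon+K(t_c-t),&t_c-h\le t\le t_c,\end{cases}
\qquad H_c(t,y)=F(\sigma_c(t),y)+a_c(t).
$$
There $\partial_tH_c<0$, by the choice of $K$. Moreover, (11) gives
$$H_c(t_c-h,y)<F(b(c),y)+3\epsilon<F(c,y)-3\epsilon<H_c(h,y).$$
We can therefore extend each $H_c(\cdot,y)$ smoothly to $[0,t_c]$ with strictly negative derivative. Extend $a_c$ smoothly as well. In both extensions, keep the original formulas slightly beyond the end segments.

Set $\Lambda=F$ on each $B_j^+$, and set
$$\Lambda(\sigma_c(t),y)=H_c(t,y)-a_c(t)$$
on the arcs. These prescriptions agree where they overlap. Near each point of their compact domain, they are the restriction of a smooth function. A partition of unity extends them to a smooth compactly supported $\Lambda$. Let $G=\max_{u,y}|\nabla\Lambda(u,y)|$.

**Step 3: Cone branches.** Choose a smooth function $\alpha$ on $[0,\infty)$ such that:

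- $\alpha(s)=Ks$ for $s\le h/2$;
- $\alpha'\ge K$ everywhere, and $\alpha'>G$ on $[h,\infty)$;
- for large $s$, $\alpha(s)$ is a positive multiple of $s^2$ plus a constant.

For each $c\in C$, take the branch $\alpha(|u-c|)-\epsilon/2$. The minimum of these branches is negative on $O$.

A cone has no stationary point away from its tip $c$. Indeed, within distance $h$ of $c$ we have $|\nabla\Lambda_p|<K$, and farther away the cone has slope greater than $G$. We smooth the tips in Step 6.

**Step 4: Ball branches.** For $0<h'\le h$, let $E(h')$ consist of the points $u$ such that, for some $j$ and $y$,
$$1\le|u-u_j|\le1+h'\qquad\text{and}\qquad\langle\nabla F(u,y),u-u_j\rangle\le0.$$
These compact sets decrease to $E$ as $h'\downarrow0$. Fix $h'$ with $E(h')\subseteq O$.

Put $\varphi_j(u)=\omega(|u-u_j|)$. Here $\omega$ is smooth and nondecreasing, vanishes on $[0,1]$, satisfies $\omega'>G$ on $[1+h',\infty)$, and is eventually a positive multiple of $s^2$ plus a constant.

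The radial derivative shows that any stationary point of $\varphi_j$ outside $\operatorname{int}B_j$ lies in $E(h')$. There a cone branch is negative while $\varphi_j\ge0$, so $\varphi_j$ is not active.

**Step 5: Chain branches.** For $c\in C$ and $t\in[0,t_c]$, let
$$\varphi_{c,t}(u)=M|u-\sigma_c(t)|^2+a_c(t).$$
A stationary point $u$ of this function satisfies
$$2M(\sigma_c(t)-u)=\nabla\Lambda_p(u),$$
so it lies within $G/(2M)$ of $\sigma_c(t)$. At such a point,
$$
\begin{aligned}
\partial_t\varphi_{c,t}(u)&=\langle\nabla\Lambda_p(u),\sigma_c'(t)\rangle+a_c'(t)\\
&=\mathbb E_p\,\partial_tH_c(t,Y)+O(1/M),
\end{aligned}
$$
uniformly in $c$, $t$ and $p$. The first term is bounded above by a negative constant. Fix $M$ so large that the following hold.

- The displayed derivative is at most $-\zeta$, for some $\zeta>0$, at all these stationary points.
- Within distance $G/(2M)$ of each $b(c)$, the branch of the ball containing $b(c)$ is less than $\epsilon$. This is possible because that branch vanishes at $b(c)$.
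- Every $\varphi_{c,t}$ is positive at every center. This is possible because the arcs avoid the open unit balls.

With $M$ fixed, $\partial_t^2\varphi_{c,t}(u)$ is bounded for $u$ in any compact set. Choose a finite grid in each $[0,t_c]$, including both endpoints, and take the functions $\varphi_{c,t}$ at grid values as branches.

If the grid is fine enough, Taylor's theorem shows that at every stationary point of $\varphi_{c,t}$ with $t<t_c$, the next branch in the chain is strictly smaller. The last branch is at least $a_c(t_c)=\epsilon$ everywhere, so at its stationary points a ball branch is strictly smaller. Thus no chain branch is active at any of its stationary points.

**Step 6: The tips.** We have $\varphi_{c,0}(c)=-\epsilon$, so $\varphi_{c,0}<-\epsilon/2$ on a small ball about $c$. Smooth the cone inside that ball, keeping its values at least $-\epsilon/2$. It is inactive wherever it was changed. The minimum of all branches remains negative on $O$, so Step 4 still applies.

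We have shown that an active branch can be stationary only if it is some $\varphi_j$ and the point lies in $\operatorname{int}B_j$. This is property 1. At $u_j$, the branch $\varphi_j$ vanishes and all others are positive, which is property 2. Property 3 holds by construction. ∎

## Appendix B Proof of Proposition 11

We count sign patterns of low-rank matrices, as in Alon et al. (1985). The bound we need is that $N$ real polynomials of degree at most $D$ in $v\le N$ variables realize at most $(8\mathrm eDN/v)^v$ sign vectors in $\{-,0,+\}^N$, where $\mathrm e$ is Euler's number (Warren, 1968; Pollack and Roy, 1993).

Let $f\ge1$ be any integer with
$$1024f^3\log_2(8\mathrm en)<n. \tag{12}$$
We construct a loss with flat bound greater than $f$. Put $t=2f\log_2(8\mathrm en)$ and $B=\sqrt{n/(2t)}$, so that $1\le B\le\sqrt n$.

**The loss.** Given a tournament on $\mathcal Y=\{1,\dots,n\}$, define
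$$
a_{ij}=\begin{cases}1,&i=j,\\-1/B,&i\to j,\\-2B,&j\to i.\end{cases}
$$
The reports are the labels and an abstain option $\bot$, with $\ell(i,j)=-a_{ij}$ and $\ell(\bot,j)=0$.

No two labels can both have nonpositive expected loss. Indeed, if $i\to j$ and both do under $q$, then $q_i\ge q_j/B\ge2q_i$. This forces $q_i=0$, which makes the expected loss of $i$ positive.

At most two reports are therefore optimal at any $p$. Near $p$, within the face on which $p$ is supported, each level set containing $p$ is cut out by at most one inequality. Its feasible subspace has dimension at least $|\operatorname{supp}p|-2$. The feasible subspace bound, which is $|\operatorname{supp}p|-1$ minus this dimension, is at most $1$.

**The tournament.** Call an entry of an $n\times n$ matrix *low* if it is less than $-1/B$. The entries of a matrix of rank at most $f$ are quadratic polynomials in the $2nf$ entries of its factors. By the bound above, such matrices have at most $(8\mathrm en)^{2nf}=2^{nt}$ possible sets of low positions.

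Choose the tournament uniformly at random. For a fixed set of more than $nt$ positions, the probability that $j\to i$ holds at every position $(i,j)$ is less than $2^{-nt}$. If $M_{ij}\ge a_{ij}$, then position $(i,j)$ can be low only when $j\to i$. By the union bound, there is a tournament for which every matrix $M\ge(a_{ij})$ of rank at most $f$ has at most $nt$ low entries. Fix this tournament.

**The flat bound.** At the uniform distribution, $\bot$ is uniquely optimal, since $\sum_ja_{ij}\le1-(n-1)/B<0$. Suppose $V:\mathcal Y\to\mathbb R^f$ defines a flat through this distribution on which $\bot$ is optimal. By linear programming duality, there are vectors $w_i$ with
$$M_{ij}:=\langle w_i,V(j)\rangle\ge a_{ij}\qquad\text{for all }i,j.$$
The matrix $M$ has rank at most $f$, zero row sums, and diagonal entries at least $1$. Its negative entries have total magnitude at most
$$n^2/B+2Bnt=2n\sqrt{2nt}.$$

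Since the row sums vanish, the average $\ell_1$ norm of a row is at most $4\sqrt{2nt}$. At least $n/2$ rows thus have norm at most $8\sqrt{2nt}$. The principal submatrix on these rows has trace at least $n/2$. It has at most $f$ nonzero eigenvalues, each of modulus at most $8\sqrt{2nt}$. Hence $n/2\le8f\sqrt{2nt}$, or
$$n\le512f^2t=1024f^3\log_2(8\mathrm en).$$
This contradicts (12). Taking the largest $f$ allowed by (12) completes the proof. ∎
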